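\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mech}{\textsc{SilentOffer}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Privacy in Community Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community sensing system needs to know where its users are in order to choose among them, but it should learn little about those it does not pay. How much utility does this cost, compared with a planner who sees every location and every private cost?

We study truthful, budget feasible recruitment that gives $\eps$-differential privacy to every user who is not recruited. For monotone submodular utilities in large markets and every $\eps\le1.18$, we show that the best achievable fraction of the planner's utility is exactly
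\[
1-\exp\bigl(-(1-e^{-\eps})\bigr).
\]
It is attained by \mech, a posted-price mechanism that needs no prior and no trusted party, and in which unrecruited users send no message. No mechanism does better, even with a prior and a trusted party. In contrast, selecting users from differentially private location reports guarantees no positive fraction. For point sensors with additive values, the formula is exact for every $\eps$. For general utilities and larger $\eps$, the optimum lies between $1/2$ and the formula.
\end{abstract}

\section{Introduction}
Phones and vehicles can measure traffic or air quality over a whole region if enough of their owners agree to take part. A user's value depends on where she goes and on what others already cover. Where she goes is also what she would like to keep to herself.

{\bf Paying for private data.}
Singla and Krause (2013) turned this tension into a mechanism design problem. Users announce bids and obfuscated locations, and a user discloses her true location once the system commits to paying her. Their guarantee is a fraction $\frac{e-1}{3e}\approx0.21$ of the utility of the best adaptive policy, when individual contributions are small.

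{\bf The loss from privacy} is not part of that guarantee, because the benchmark policy sees the same obfuscated data. Singla and Krause measure this loss in experiments and find that it grows with the obfuscation. This leaves open how much of it is caused by privacy itself and how much by the protocol. We determine the unavoidable loss, taken over all protocols.

\subsection{Overview of our approach}
We keep the principle that only paid users disclose their data, and require differential privacy for everybody else. Our benchmark is the best affordable set of users, chosen with full knowledge of all costs and locations.

Instead of collecting reports, the system sends each user a price list, which says what it would pay for each possible sensing profile. Her device looks up her own price. If the price covers her cost and a private coin lands heads, she sells. Otherwise she stays silent. The system adjusts its price level using only the sales it has made.

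Our results are as follows.
\begin{itemize}
\item We determine the optimal ratio $1-\exp(-(1-e^{-\eps}))$ for monotone submodular utilities and $\eps\le1.18$, and for point sensors at every $\eps$ (Corollary~\ref{cor:main}). The result extends to an exact tradeoff between privacy, budget and utility.
\item The optimal mechanism is universally truthful, never exceeds its budget, and computes one marginal value per user. Users may have different privacy levels (Theorem~\ref{thm:utility}).
\item Selection from differentially private reports has ratio $0$ (Proposition~\ref{prop:obf}). Price lists achieve $\Theta(\min\{\eps,1\})$ even without a large-market assumption (Theorem~\ref{thm:small}).
\end{itemize}

\subsection{Related Work}
Singer (2010) introduced budget feasible mechanisms. In this literature the value of every set of sellers is public. Han and Lu (2026) obtain the ratio $1/3.796$ for monotone submodular utilities. In large markets, Anari, Goel, and Nikzad (2014) prove that $1-1/e$ is optimal for additive utilities, and obtain $1/2$ for submodular ones in exponential time. Jalaly and Tardos (2021) obtain $1/2.58$ in polynomial time. Our distributions of prices and of hard costs generalize those of Anari et al. The price density also appears in minimax-regret pricing (Bergemann and Schlag 2008).

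Posted prices proportional to marginal value are used by Badanidiyuru, Kleinberg, and Singer (2012), and for welfare objectives by Deng et al.\ (2024). Charalampopoulos et al.\ (2025) showed that the price level can be learned from acceptances at a constant-factor loss. Charalampopoulos, Fotakis, and Tolias (2026) reach the ratio $1/1046$ by pacing the budget against the number of agents seen. An exact result requires learning with vanishing loss. For this we treat the price level as a dual variable, as in random-order convex programming (Agrawal and Devanur 2015).

Ghosh and Roth (2011) study buying private data to estimate a statistic. Fleischer and Lyu (2012) do so with data-dependent contracts and known cost distributions. In sensing, Wang et al.\ (2018) optimize location obfuscation for coverage, while Jin and Zhang (2018) and Han et al.\ (2018) design differentially private incentive mechanisms. Hellerstein, Kletenik, and Lin (2015) compare adaptive selection with full information, without incentives. Our privacy definition adapts the one-sided differential privacy of Doudalis et al.\ (2017), and the coin with bias $1-e^{-\eps}$ is theirs. In their work a fixed policy determines which records are protected; here the outcome of the recruitment does. We know of no earlier tight bound on the cost of privacy in budget feasible recruitment.

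\section{Problem Statement}
{\bf Sensing phenomena.}
There is a finite set $V$ of locations and a public monotone submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. A public family $\mathcal O\subseteq2^V$ lists the possible sensing profiles, and a public number $\fmax>0$ satisfies $f(y)\le\fmax$ for all $y\in\mathcal O$. We speak of \emph{point sensors} when all profiles are singletons and $f(A)=\sum_{a\in A}d_a$.

{\bf Users.}
Each of the $N$ users $w\in W$ has a private \emph{type} $(c_w,y_w)$. It consists of a cost $c_w\ge0$, incurred if she is recruited, and a profile $y_w\in\mathcal O$. Types are arbitrary, so costs may depend on locations in any way. A set $S$ of users has utility $g(S)=f(\bigcup_{w\in S}y_w)$, which is monotone and submodular in $S$. A recruited user must deliver measurements for the profile she claims. She can therefore claim a subset of $y_w$, but nothing outside it.

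{\bf Privacy.}
A mechanism maps reported types to a random \emph{transcript} $\tau$. The transcript contains everything the system sees, including the recruited set $S$, its profiles and the payments. The mechanism is \emph{$\eps$-private for $w$} if
\begin{equation}\label{eq:privacy}
\Pr[\tau\in E]\le e^{\eps}\,\Pr[\tau'\in E]
\end{equation}
whenever $\tau,\tau'$ arise from inputs that differ only in the type of $w$, and $E$ is a set of transcripts in which $w$ is not recruited. It is \emph{$\eps$-private} if this holds for all users. For example, suppose types are independent and the system considers $m$ locations equally likely for $w$. If she is not recruited, each has posterior probability at most $e^\eps/m$. Throughout, $0<\eps\le\infty$ and
\[
q=1-e^{-\eps}.
\]

{\bf Incentive structure.}
A user's profit is her payment, less her cost if she is recruited. A mechanism is \emph{admissible} if three conditions hold for every outcome of all coins. It is \emph{truthful}: reporting her true type maximizes each user's profit, whatever the others report. It is \emph{individually rational}: this profit is nonnegative. It is \emph{budget feasible}: the payments total at most $B$.

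{\bf Optimization problem.}
Fix $\beta>0$. We compare with a fully informed planner who pays only costs and has budget $B/\beta$:
\[
\OPT=\max\Bigl\{g(O): O\subseteq W,\ \sum_{w\in O}c_w\le B/\beta\Bigr\}.
\]
The main case is $\beta=1$; larger $\beta$ describes what extra money can buy. The \emph{optimal ratio} $\alpha^*(\eps,\beta)$ is the supremum of all $\alpha$ with the following property. For some $\gamma>0$, admissible $\eps$-private mechanisms achieve $\E[g(S)]\ge\alpha\OPT$ on all instances with $\fmax\le\gamma\OPT$. Mechanisms may depend on all public data. We will express the answer using
\[
\rho_\beta(q)=\beta\bigl(1-e^{-q/\beta}\bigr),\qquad \bar q_\beta=\beta\ln(1+1/\beta)<1 .
\]
Note that $\rho_\beta(\bar q_\beta)=\beta/(1+\beta)$.

\section{Existing Mechanisms}
\subsection{Non-private mechanisms on a subsample}
One could let each user enter a standard auction with probability $q$. This is not private, because the losers who entered have disclosed their types. A trusted auctioneer does not remove the difficulty, since threshold payments can reveal the losers' types. Moreover, the generic guarantee is $q$ times the ratio of the auction. For $\beta=1$ this is at most $q(1-1/e)$, which is less than $1-e^{-q}$ when $q<1$.

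\subsection{Selection from obfuscated profiles}
In the protocol of Singla and Krause (2013), the system decides whom to recruit from the bids, the obfuscated profiles, and the true profiles of earlier recruits. If the obfuscation is locally differentially private, this protocol can lose almost everything.

\begin{proposition}\label{prop:obf}
Suppose each obfuscated profile is an $\eps$-differentially private function of the true one, with $\eps<\infty$. For $N>k\ge8$ and $\beta=1$, every individually rational, budget feasible mechanism of this form has a point-sensor instance with $\OPT\ge k\fmax/2$ and
$\E[g(S)]\le\frac{4e^\eps k}{N-k}\OPT$.
\end{proposition}
\begin{proof}
Let $V=\{0,\dots,N\}$, with $d_0=0$ and all other values $1$. Let all costs be $1$ and $B=k$. Independently, place user $w$ at location $w$ with probability $k/N$, and at $0$ otherwise. Let $\pi_w,\pi_w'$ be her recruitment probabilities in the two cases. Until she is recruited, her location affects the run only through her report, so $\pi_w\le e^\eps\pi'_w$. The budget gives $(1-k/N)\sum_w\pi'_w\le k$. Hence $\E[g(S)]=\frac kN\sum_w\pi_w\le e^\eps k^2/(N-k)$. By Chebyshev's inequality, $\OPT\ge k/2$ with probability at least $1/2$. Some instance in this event satisfies the claim.
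\end{proof}

\section{Our main mechanism: \mech}
We allow each user a public privacy level $\eps_w>0$. Fix an accuracy parameter $0<\delta\le1/6$, and set
\[
q_w=\min\{1-e^{-\eps_w},\,\bar q_\beta\},\qquad R_w=1-e^{-q_w/\beta},\qquad R=\max_wR_w,\qquad K=R\fmax/\delta .
\]
Then $R\le1/(1+\beta)$. We write $\rho_w=\rho_\beta(q_w)=\beta R_w$.

\subsection{Allocation policy of \mech}
The system keeps a purse, into which it releases its budget at a constant rate.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
{\bf Policy 1.} Start with $\delta B$ in the purse and covered set $A=\emptyset$. Take the users in a uniformly random order $w_1,\dots,w_N$. In step $t$, with $w=w_t$:
\begin{enumerate}
\item Add $(1-\delta)B/N$ to the purse. Let $L_t$ be the balance, and put $\lambda_t=K/L_t$.
\item Draw $u_t$ uniformly from $[0,q_w]$, and put $r_t=1-e^{-u_t/\beta}$.
\item Send $w$ the price list $\;p_t(y)=\dfrac{r_t}{\lambda_t}\bigl(f(A\cup y)-f(A)\bigr)$.
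\item Her device tosses a private coin, which lands heads with probability $q_w$. If it lands heads and $p_t(y_w)\ge c_w$, she accepts. Otherwise she sends nothing.
\item If she accepts, recruit her, pay $p_t(y_w)$ from the purse, and add $y_w$ to $A$.
\end{enumerate}
\end{minipage}}
\end{center}

The price list is specified by $A$ and one number. Later users thus see which locations have been bought, though not from whom.

\subsection{Payment characterization of \mech}
Let $\Delta_t=f(A\cup y_{w_t})-f(A)$ be the marginal value at the start of step $t$, and let $a_t\in\{0,1\}$ indicate acceptance. The payment $\theta_t$ in this step satisfies
\begin{equation}\label{eq:pay}
\lambda_t\theta_t=a_tr_t\Delta_t\le R\fmax=\delta K .
\end{equation}
Here $\lambda_t$ converts money into utility, and $r_t$ is the share of her marginal value that the user is offered. When few users accept, the purse fills and prices rise. Each payment is final when it is made, and no payment requires the profile of an unrecruited user.

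\subsection{Analysis of \mech}
We state the guarantees with the idea behind each. Full proofs are in the appendix.

\begin{theorem}\label{thm:private}
\mech is truthful, individually rational, and $\eps_w$-private for every user $w$. If $1-e^{-\eps_w}\le\bar q_\beta$, then step 4 maximizes the expected profit of every type of $w$, among all $\eps_w$-private rules for answering an offer that never accept at a loss.
\end{theorem}
A user cannot influence her price list, and her silence can always be explained by her coin. The last statement says that a user who wants her privacy level has no reason to tamper with the coin.

\begin{theorem}\label{thm:budget}
\mech is budget feasible.
\end{theorem}
No payment takes more than a $\delta$ fraction of the purse.

\begin{theorem}\label{thm:utility}
For every set $O$ of total cost at most $B/\beta$, \mech satisfies
\[
\E[g(S)]\ \ge\ (1-6\delta)\int_0^1g\bigl(\{w\in O:\rho_w>s\}\bigr)\,ds\ -\ \frac{(1+\beta)R\fmax}{\delta^2}.
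\]
In particular, for a common level $\eps$,
$\;\E[g(S)]\ge(1-6\delta)\,\rho_\beta(\min\{q,\bar q_\beta\})\OPT-\fmax/\delta^2$.
\end{theorem}
The proof overcomes two obstacles. First, the right price level is unknown and changes as coverage grows. A logarithmic potential shows that the purse spends, at its own exchange rates, about as much as a planner who spends evenly.

Second, a recruit from outside $O$ can destroy the marginal values of users in $O$. We compare with a random subset of $O$ that contains some users whose coins landed tails, in addition to those whose coins landed heads. Because this subset is larger, it needs only weight $\beta/(1+\beta)$ in the comparison. A recruit is then charged that share of her marginal value for the damage, and is paid a share of at most $1/(1+\beta)$. So she never contributes a net loss.

For $\beta=1$, $q\le\ln2$ and $\fmax\le\gamma\OPT$ with $\gamma\le6^{-3}$, the choice $\delta=\gamma^{1/3}$ gives the ratio $(1-8\gamma^{1/3})(1-e^{-q})$. Theorem~\ref{thm:utility} holds instance by instance. It therefore also holds against the optimal adaptive policy under any prior on profiles.

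\section{The Optimal Tradeoff}
The matching upper bound applies to a much wider class than the admissible mechanisms. It allows a trusted intermediary, public bids, and knowledge of the distribution from which the instance is drawn.

\begin{theorem}\label{thm:upper}
For all $\eps,\beta,\eta>0$ there are point-sensor data $(V,f,N,B)$ with the following property. Suppose a mechanism is truthful about costs, individually rational and budget feasible, each in expectation, and satisfies \eqref{eq:privacy} for changes of profile. Then on some instance with $\fmax\le\eta\OPT$ it has $\E[g(S)]\le(\rho_\beta(q)+\eta)\OPT$.
\end{theorem}
We hide the useful users among many useless ones, whom the system can rarely afford to recruit. Privacy then limits the recruitment probability of a useful user to about $q$. The cost distribution turns this limit into a limit on utility minus payments.

\begin{theorem}\label{thm:point}
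For point sensors, all $\eps,\beta$ and $0<\delta\le1/6$, an admissible $\eps$-private mechanism achieves
$\E[g(S)]\ge(1-6\delta)\rho_\beta(q)\OPT-(1+\beta)\fmax/\delta^2$.
\end{theorem}
This variant visits locations, rather than users, in random order. Letting $\delta$ and $\eta$ tend to zero in Theorems~\ref{thm:private}--\ref{thm:point} gives our main result.

\begin{corollary}[Price of privacy]\label{cor:main}
If $q\le\bar q_\beta$, then $\alpha^*(\eps,\beta)=\beta(1-e^{-q/\beta})$. In particular,
\[
\alpha^*(\eps,1)=1-\exp\bigl(-(1-e^{-\eps})\bigr)\qquad\text{for all }\ \eps\le\ln\tfrac1{1-\ln2}=1.181\ldots
\]
If $q>\bar q_\beta$, then $\frac\beta{1+\beta}\le\alpha^*(\eps,\beta)\le\rho_\beta(q)$. For point sensors, the optimal ratio is $\rho_\beta(q)$ for all $\eps$ and $\beta$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|l|cccccc|}
\hline
$\eps$ & $0.1$ & $0.3$ & $0.7$ & $1$ & $2$ & $\infty$\\ \hline
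\mech & .091 & .228 & .396 & .469 & .500 & .500\\
Upper bound (attained for point sensors) & .091 & .228 & .396 & .469 & .579 & .632\\ \hline
\end{tabular}
\caption{Fraction of the fully informed optimum in large markets, for $\beta=1$.}
\end{table}

At $\eps=0.3$ the ratio already exceeds the $0.21$ of Singla and Krause, against a stronger benchmark. At $\eps=0.7$ it exceeds the polynomial-time ratio $1/2.58$ of Jalaly and Tardos, which provides no privacy.

Since $\bar q_\beta\to1$ as $\beta\to\infty$, the formula is exact for every finite $\eps$ once the budget is large enough. It then equals $q-q^2/(2\beta)+O(\beta^{-2})$. Money can thus remove the loss from incentives, but a fraction $e^{-\eps}$ of the utility is lost to privacy at any budget.

Finally, the order of the ratio does not depend on the market being large.

\begin{theorem}\label{thm:small}
There is an absolute constant $\kappa>0$ such that, for $\beta=1$ and every $\eps$, an admissible $\eps$-private mechanism achieves $\E[g(S)]\ge\kappa\,q\,\OPT$ on every instance.
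\end{theorem}
As $\rho_1(q)\le q$, this is optimal up to the constant.

\section{Conclusions and Future Work}
A sensing system can protect the users it does not pay at a loss that is independent of the population and of the number of locations. For $\eps\le1.18$ we have determined this loss exactly. In that range, neither a prior, nor a trusted party, nor unlimited computation improves the worst-case ratio of one offer per user.

We have not determined the optimal ratio for general submodular utilities when $q>\bar q_\beta$. For $\beta=1$ the two bounds differ by a factor below $1.27$. Our model also treats disclosure as a single event with a single cost. It would be interesting to let users sell their data at several resolutions.

\section*{References}
\small
\begin{list}{}{\leftmargin1em\itemindent-1em\itemsep0pt}
\item Agrawal, S., and Devanur, N. 2015. Fast algorithms for online stochastic convex programming. In \emph{SODA}.
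\item Anari, N.; Goel, G.; and Nikzad, A. 2014. Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In \emph{FOCS}.
\item Badanidiyuru, A.; Kleinberg, R.; and Singer, Y. 2012. Learning on a budget: Posted price mechanisms for online procurement. In \emph{EC}.
\item Bergemann, D., and Schlag, K. 2008. Pricing without priors. \emph{Journal of the European Economic Association} 6.
\item Charalampopoulos, A.; Fotakis, D.; Patsilinakos, P.; and Tolias, T. 2025. A competitive posted-price mechanism for online budget-feasible auctions. In \emph{EC}.
\item Charalampopoulos, A.; Fotakis, D.; and Tolias, T. 2026. Repeated descent: A framework for online budget-feasible auctions. arXiv:2606.01142.
\item Deng, Y.; Karbasi, A.; Mirrokni, V.; Paes Leme, R.; Velegkas, G.; and Zuo, S. 2024. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513.
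\item Doudalis, S.; Kotsogiannis, I.; Haney, S.; Machanavajjhala, A.; and Mehrotra, S. 2017. One-sided differential privacy. arXiv:1712.05888.
\item Fleischer, L., and Lyu, Y.-H. 2012. Approximately optimal auctions for selling privacy when costs are correlated with data. In \emph{EC}.
\item Ghosh, A., and Roth, A. 2011. Selling privacy at auction. In \emph{EC}.
\item Han, K.; Liu, H.; Tang, S.; Xiao, M.; and Luo, J. 2018. Differentially private mechanisms for budget limited mobile crowdsourcing. \emph{IEEE Transactions on Mobile Computing}.
\item Han, K., and Lu, P. 2026. Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time. arXiv:2612.47310.
\item Hellerstein, L.; Kletenik, D.; and Lin, P. 2015. Discrete stochastic submodular maximization: Adaptive vs.\ non-adaptive vs.\ offline. arXiv:1504.02146.
\item Jalaly, P., and Tardos, \'E. 2021. Simple and efficient budget feasible mechanisms for monotone submodular valuations. \emph{ACM Transactions on Economics and Computation} 9(1).
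\item Jin, X., and Zhang, Y. 2018. Privacy-preserving crowdsourced spectrum sensing. \emph{IEEE/ACM Transactions on Networking} 26(3).
\item Myerson, R. 1981. Optimal auction design. \emph{Mathematics of Operations Research} 6(1).
\item Singer, Y. 2010. Budget feasible mechanisms. In \emph{FOCS}.
\item Singla, A., and Krause, A. 2013. Incentives for privacy tradeoff in community sensing. In \emph{HCOMP}. arXiv:1308.4013.
\item Wang, L., et al. 2018. Geographic differential privacy for mobile crowd coverage maximization. In \emph{AAAI}. arXiv:1710.10477.
\end{list}
\normalsize

\appendix
\section{Proof of Theorem~\ref{thm:private}}
\begin{proof}
Fix all coins and the reports of the other users. User $w$ receives one price list, which does not depend on her report. On tails her profit is zero. On heads, the true report earns $\max\{0,p_t(y_w)-c_w\}$. Any other report earns zero or $p_t(y)-c_w$ for some $y\subseteq y_w$, and $p_t(y)\le p_t(y_w)$ by monotonicity. This proves truthfulness and individual rationality.

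For privacy, let $\tau_0$ be the transcript obtained with the same randomness when $w$ is forced to stay silent. It depends neither on her type nor on her coin. If she is not recruited, then $\tau=\tau_0$, and on tails she is not recruited. Hence, for every set $E$ of transcripts in which she is not recruited, and for every type,
\begin{equation}\label{eq:silent}
(1-q_w)\Pr[\tau_0\in E]\le\Pr[\tau\in E]\le\Pr[\tau_0\in E].
\end{equation}
Since $1-q_w\ge e^{-\eps_w}$, inequality \eqref{eq:privacy} follows.

Finally, fix an offer and a rule that never accepts at a loss. A type whose cost exceeds all listed prices declines with probability one. If the rule is $\eps_w$-private, every type must therefore decline with probability at least $e^{-\eps_w}$. Its expected profit is then at most $(1-e^{-\eps_w})\max\{0,p_t(y_w)-c_w\}$, which step 4 attains.
\end{proof}

\section{Proof of Theorem~\ref{thm:budget}}
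We prove a stronger statement about the purse, which the utility bounds also use.

\begin{lemma}\label{lem:purse}
A purse starts with $\delta B$. In each of $T$ steps it receives $(1-\delta)B/T$, reaching balance $L_t$, and then pays $\theta_t\ge0$. Let $\lambda_t=K/L_t$, and suppose that $\lambda_t\theta_t\le\delta K$ for all $t$. Then $\sum_t\theta_t\le B$, and
\[
\sum_t\lambda_t\theta_t\ \ge\ (1-\delta)^2\frac BT\sum_t\lambda_t-K\ln\frac1\delta .
\]
\end{lemma}
\begin{proof}
Put $b=(1-\delta)B/T$, $M_0=\delta B$ and $M_t=L_t-\theta_t$. The hypothesis says $\theta_t\le\delta L_t$, so all balances are positive. As $M_T=B-\sum_t\theta_t$, the first claim follows. Using $x\le-\ln(1-x)\le x/(1-x)$ for $0\le x<1$,
\[
\ln\frac{M_t}{M_{t-1}}=-\ln\Bigl(1-\frac b{L_t}\Bigr)+\ln\Bigl(1-\frac{\theta_t}{L_t}\Bigr)\ \ge\ \frac{b\lambda_t}K-\frac{\lambda_t\theta_t}{(1-\delta)K}.
\]
The left sides sum to $\ln(M_T/M_0)\le\ln(1/\delta)$. Multiply by $(1-\delta)K$ and rearrange.
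\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
By \eqref{eq:pay}, Lemma~\ref{lem:purse} applies with $T=N$ to every run.
\end{proof}

\section{Proof of Theorem~\ref{thm:utility}}
Lemma~\ref{lem:price} computes the system's gain from one offer. Lemma~\ref{lem:thin} thins the benchmark slightly, so that its cost arrives at an even rate whatever has happened before.

\begin{lemma}\label{lem:price}
Fix $\Delta,z\ge0$. Let $u$ be uniform on $[0,q_w]$ and $r=1-e^{-u/\beta}$. Let $a$ indicate that $r\Delta\ge z$ and that an independent coin of bias $q_w$ lands heads. Then
$\E[a(1-r)\Delta]\ge\rho_w\Delta-\beta z$.
\end{lemma}
\begin{proof}
If $z\ge R_w\Delta$, the right side is at most zero. Otherwise, note that heads occurs together with $r\in[s,s+ds]$ with probability $\beta\,ds/(1-s)$, for $0\le s\le R_w$. The expectation is therefore $\int_{z/\Delta}^{R_w}\beta\Delta\,ds=\rho_w\Delta-\beta z$.
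\end{proof}

\begin{lemma}\label{lem:thin}
Let $T$ items have sizes $s_i\in[0,\delta^2]$ with $\sum_is_i\le1$, and let $i_1,\dots,i_T$ be a uniformly random order. There are $h_t\in[0,1]$, each determined by $i_1,\dots,i_{t-1}$, such that
\begin{enumerate}
\item[(a)] $\E[h_ts_{i_t}\mid i_1,\dots,i_{t-1}]\le1/T$ for every $t$;
\item[(b)] $\E[h_{t(i)}]\ge1-4\delta$ for every item $i$, where $t(i)$ is its position.
\end{enumerate}
\end{lemma}
\begin{proof}
With $n=T-t+1$, put $X_t=\frac Tn\sum_{j\ge t}s_{i_j}$ and $h_t=1/\max\{1,X_t\}$. These depend only on the set of remaining items. The conditional mean of $s_{i_t}$ is $X_t/T$, which gives (a).

For (b), condition on $t(i)=t$. The other $n-1$ remaining items form a uniformly random subset of the other $T-1$ items. Each is included with probability at most $n/T$, and the inclusion indicators have nonpositive covariances. With $z=\delta\sqrt{T/n}$, we obtain
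\[
\E[X_t]\le1+z^2,\qquad \operatorname{Var}(X_t)\le\frac Tn\sum_js_j^2\le z^2 .
\]
Since $1-h_t\le\min\{1,(X_t-1)^+\}$, it follows that $\E[1-h_t]\le\min\{1,z^2+z\}\le2z$. The position $t(i)$ is uniform, and $\frac1T\sum_{n=1}^T2\delta\sqrt{T/n}\le4\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
{\bf Weights.}
List $O$ by decreasing $\rho_w$, and let $v_w\in[0,\fmax]$ be the marginal value of $w$ over her predecessors in this list. Submodularity gives
\begin{equation}\label{eq:weights}
g(O')\ge\sum_{w\in O'}v_w\qquad\text{for all }O'\subseteq O,
\end{equation}
with equality for prefixes. The integral in the theorem thus equals $\sum_{w\in O}\rho_wv_w$.

Let $O_0=\{w\in O:\beta c_w\le\delta^2B\}$. At most $1/\delta^2$ users of $O$ lie outside $O_0$. Apply Lemma~\ref{lem:thin} to the order of the users, with $s_w=\beta c_w/B$ on $O_0$ and $s_w=0$ elsewhere.

{\bf The comparison set.}
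Put $\mu=\beta/(1+\beta)$ and $m_w=(1+\beta)R_w$, so that $\mu m_w=\rho_w$. The function $x\mapsto(1+\beta)(1-e^{-x/\beta})$ is increasing and concave, vanishes at $0$, and equals $1$ at $\bar q_\beta<1$. Hence $q_w\le m_w\le1$.

Realize the coin of step $t$ by a uniform $\xi_t\in[0,1]$, with heads meaning $\xi_t\le q_{w_t}$. Let $J_t$ indicate $\xi_t\le m_{w_t}$. Then $a_t\le J_t$. Using fresh randomness, let $Z_t$ be an indicator that equals $1$ with probability $(1-\delta)^2h_t$ if $w_t\in O_0$, and is $0$ if $w_t\notin O_0$. Define
\[
O'=\{w_t:Z_tJ_t=1\}.
\]
By Lemma~\ref{lem:thin}(b), each $w\in O_0$ belongs to $O'$ with probability at least $m_w(1-\delta)^2(1-4\delta)\ge m_w(1-6\delta)$. So \eqref{eq:weights} gives
\begin{equation}\label{eq:bench}
\mu\,\E[g(O')]\ \ge\ (1-6\delta)\sum_{w\in O}\rho_wv_w-\frac{\beta R\fmax}{\delta^2}.
\end{equation}

{\bf A bound for every run.}
We have $g(S)=\sum_ta_t\Delta_t$. The marginal value of $w_t$ over the final set $S$ is at most $\Delta_t$, and $Z_t(J_t-a_t)$ indicates $w_t\in O'\setminus S$. By monotonicity and submodularity,
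\[
g(S)\ge g(O')-\sum_tZ_t(J_t-a_t)\Delta_t .
\]
Add $\mu$ times this inequality to $1-\mu$ times the identity for $g(S)$, and use \eqref{eq:pay}:
\begin{align}
g(S)-\sum_t\lambda_t\theta_t
&\ge\mu g(O')+\sum_t\bigl[(1-\mu-r_t)a_t-\mu Z_t(J_t-a_t)\bigr]\Delta_t\notag\\
&\ge\mu g(O')+\sum_tZ_t\bigl[(1-r_t)a_t-\mu J_t\bigr]\Delta_t .\label{eq:run}
\end{align}
The second line replaces $(1-\mu-r_t)a_t$ by $Z_t(1-\mu-r_t)a_t$. This is valid because $r_t\le R\le1-\mu$.

{\bf Expectations.}
Let $\mathcal H_t$ consist of the users and the random draws of all steps before $t$. It determines $\lambda_t$, $h_t$ and the covered set. Given $\mathcal H_t$, $w_t$ and $Z_t$, the value $\Delta_t$ is fixed, and $u_t,\xi_t$ are fresh. By Lemma~\ref{lem:price} with $z=\lambda_tc_{w_t}$, the $t$-th summand of \eqref{eq:run} has conditional expectation at least
\[
Z_t\bigl[\rho_{w_t}\Delta_t-\beta\lambda_tc_{w_t}-\mu m_{w_t}\Delta_t\bigr]=-Z_t\beta\lambda_tc_{w_t}.
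\]
Given $\mathcal H_t$ alone, $w_t$ is uniform among the remaining users. By Lemma~\ref{lem:thin}(a),
\begin{equation}\label{eq:cost}
\E[Z_t\beta\lambda_tc_{w_t}]=(1-\delta)^2B\,\E[\lambda_th_ts_{w_t}]\le(1-\delta)^2\frac BN\,\E[\lambda_t].
\end{equation}
Taking expectations in \eqref{eq:run} and applying Lemma~\ref{lem:purse},
\[
\E[g(S)]\ \ge\ \mu\E[g(O')]+\E\Bigl[\sum_t\lambda_t\theta_t-(1-\delta)^2\frac BN\sum_t\lambda_t\Bigr]\ \ge\ \mu\E[g(O')]-K\ln\frac1\delta .
\]
Finally, $K\ln(1/\delta)\le R\fmax/\delta^2$. Together with \eqref{eq:bench}, this proves the first claim. The second follows from $(1+\beta)R\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
Put $x_0=e^{-q/\beta}$. Let $z$ have distribution function $F(z)=x_0/(1-z)$ on $[0,1-x_0]$, with an atom of mass $x_0$ at zero. Its mean is
\[
\bar z=\int_0^{1-x_0}(1-F(z))\,dz=1-x_0-x_0q/\beta .
\]

\begin{lemma}\label{lem:rent}
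Let $\sigma\ge0$. Suppose a user who reports cost $\sigma+z$ is recruited with probability $\pi(z)$ and receives expected payment $P(z)$. If this rule is truthful and individually rational in expectation, then $\E[\pi(z)]\le\E[P(z)]+x_0\pi(0)$.
\end{lemma}
\begin{proof}
We use the envelope argument of Myerson (1981). By truthfulness, the profit $P(z)-(\sigma+z)\pi(z)$ is a maximum of affine functions of $z$ with slopes in $[-1,0]$, and its derivative is $-\pi(z)$ almost everywhere. It is nonnegative at $1-x_0$. Hence $P(z)\ge z\pi(z)+\int_z^{1-x_0}\pi(s)\,ds$. Taking expectations,
\[
\E[P(z)]\ge\E[z\pi(z)]+\int_0^{1-x_0}\pi(s)F(s)\,ds .
\]
Since $F(s)=(1-s)F'(s)$ on $(0,1-x_0)$, the integral equals $\E[(1-z)\pi(z)]-x_0\pi(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a small $\sigma\in(0,1)$ and integers $N>k\ge5/\sigma^3$. Let $V=\{0,\dots,N\}$, with $d_0=0$ and all other values $1$, so that $\fmax=1$. Let $B=\beta k(\bar z+2\sigma)$. User $w$ is \emph{useful}, at location $w$, with probability $k/N$, and is otherwise at location $0$. Her cost is $\sigma+z_w$ with $z_w\sim F$. All these draws are independent.

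The number of useful users has mean $k$ and variance at most $k$. Their total cost has mean $k(\bar z+\sigma)$ and variance at most $4k$. By Chebyshev's inequality,
\begin{equation}\label{eq:good}
\Pr[\OPT\ge(1-\sigma)k]\ge1-\frac5{\sigma^2k}\ge1-\sigma .
\end{equation}

Let $\pi_w(z)$ and $\pi'_w(z)$ be the recruitment probabilities of $w$ with cost $\sigma+z$, at locations $w$ and $0$ respectively, averaged over the other users' types. By individual rationality, each type's expected payment is at least its expected cost. Counting only the type with cost $\sigma$ at location $0$, the budget gives
\[
(1-k/N)\,x_0\,\sigma\sum_w\pi'_w(0)\le B .
\]
Privacy, applied to the event that $w$ is not recruited, gives $1-\pi_w(0)\ge e^{-\eps}(1-\pi'_w(0))$. Hence $\pi_w(0)\le q+\pi'_w(0)$. The useful users receive at most $B$ in expectation, so Lemma~\ref{lem:rent} yields
\[
\E[g(S)]=\frac kN\sum_w\E[\pi_w(z_w)]\le B+\frac{kx_0}N\sum_w\pi_w(0)\le B+kx_0q+\frac{kB}{(N-k)\sigma}.
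\]
Here $B+kx_0q=k(\rho_\beta(q)+2\beta\sigma)$. For large $N$, the last term is at most $k\beta\sigma$. By \eqref{eq:good}, some instance with $\OPT\ge(1-\sigma)k$ therefore has
\[
\E[g(S)]\le\frac{\rho_\beta(q)+3\beta\sigma}{(1-\sigma)^2}\,\OPT .
\]
Taking $\sigma$ small enough proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:point}}
\begin{proof}
Set $q_w=q$ for every user, without the cap $\bar q_\beta$, and define $R$ and $K$ from it as before. Each user tosses one private coin, and the system draws one share $r_w$ for her as in Policy 1. The purse runs for $T=|V|$ steps, one for each location, in uniformly random order. In the step $t$ of location $a$, the system goes through the users by increasing $r_w$ and offers $r_wd_a/\lambda_t$ for the profile $\{a\}$. A user accepts if she is at $a$, her coin shows heads, and the price covers her cost. The step ends at the first acceptance.

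Each user receives at most one offer that she can fulfil, and she cannot influence it. Truthfulness, individual rationality and \eqref{eq:silent} follow as for Theorem~\ref{thm:private}. Lemma~\ref{lem:purse} applies, since $\lambda_t\theta_t\le R\fmax$.

Take an optimal set with at most one user per location, and define $O_0$ as before. Apply Lemma~\ref{lem:thin} to the locations. A location has size $\beta c_w/B$ if it holds a user $w\in O_0$, and size zero otherwise. If the location of step $t$ holds such a user, call her $w_t$ and let $Z_t$ be an indicator with mean $(1-\delta)^2h_t$, drawn with fresh randomness. Otherwise let $Z_t=0$.

Let $G_t\ge0$ be the utility gained in step $t$ minus $\lambda_t\theta_t$. If $w_t$ would accept her offer, the step recruits a user with share at most $r_{w_t}$, so $G_t\ge(1-r_{w_t})d_a$. The rate $\lambda_t$ depends only on the earlier locations and on the draws of the users located there. By Lemma~\ref{lem:price},
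\[
\E[G_t]\ge\E[Z_tG_t]\ge\E\bigl[Z_t\bigl(\rho_\beta(q)f(y_{w_t})-\beta\lambda_tc_{w_t}\bigr)\bigr].
\]
Sum over $t$. By Lemma~\ref{lem:thin}(b), the value terms total at least $(1-6\delta)\rho_\beta(q)\OPT-\beta R\fmax/\delta^2$. The cost terms are bounded as in \eqref{eq:cost}, with $T$ in place of $N$. By Lemma~\ref{lem:purse}, they total at most $\E[\sum_t\lambda_t\theta_t]+R\fmax/\delta^2$. Since $g(S)=\sum_t(G_t+\lambda_t\theta_t)$ and $R\le1$, the bound follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}
\begin{proof}
Each user first tosses a private coin of bias $q$. Only the set $H$ of users with heads ever responds. A \emph{poll at price $P$} goes through the possible values of $f(y)$ in decreasing order. For each value it asks the users, in a fixed order, to sell a profile of at least that value for $P$. It stops at the first sale.

With probability $1/2$, the mechanism polls $W$ at price $B$. Otherwise it splits $W$ into $U$ and $U'$ by fair coins, and polls $U$ at price $B/2$. If this buys a profile of value $v>0$, it runs \mech on $U'$ with budget $B/2$, $\beta=1/2$, $\delta=1/12$, $\eps_w=\infty$ and $\fmax=v$. Marginal values in the price lists are truncated at $v$.

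Each user faces either one poll at a fixed price or one price list, and claiming a smaller profile never helps. So the mechanism is admissible. Unrecruited users are silent, so \eqref{eq:silent}, applied to the initial coin, gives privacy.

Fix $H$. Let $\OPT_H$ be the optimum within $H$, and let $v^*$ be the largest value of a user in $H$ with cost at most $B$ (zero if there is none). The first branch earns $v^*$. We claim that the expected utility $G$ of the second satisfies
\[
G\ge\OPT_H/24-73v^* .
\]
At most one member of an optimal set costs more than $B/2$. If no user in $H$ has positive value and cost at most $B/2$, then $\OPT_H\le v^*$ and the claim is trivial. Otherwise let $w^*$ be a most valuable such user. Removing $w^*$ and the expensive member from an optimal set leaves a set $O$ with $g(O)\ge\OPT_H-2v^*$.

With probability $1/2$ we have $w^*\in U$, and then $v=f(y_{w^*})\le v^*$. In this case every user who could accept an offer has value at most $v$, so the truncation does not affect the run. Treating the other users as having prohibitive costs, Theorem~\ref{thm:utility} gives expected utility at least $g(O\cap U')/6-144v^*$. By \eqref{eq:weights}, $\E[g(O\cap U')\mid w^*\in U]\ge g(O)/2$. This proves the claim.

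As $G\ge0$, the mechanism earns $(v^*+G)/2\ge(73v^*+G)/146\ge\OPT_H/3504$. Finally, $\E[\OPT_H]\ge q\OPT$ by \eqref{eq:weights}.
\end{proof}

\end{document}
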